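# Adaptive Level Quantization: Hidden Convexity and a Distribution-Free Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Level Quantization (ALQ) fits $s$ quantization levels to a model of the gradient distribution by coordinate descent on a nonconvex variance. We ask how many sweeps it needs, and whether narrow or heavy-tailed gradients can slow it down. We treat two classes of densities: those that are log-concave, and those that are log-concave on a logarithmic axis, such as log-normal, Weibull and Student magnitudes. On both classes the variance becomes convex after an explicit change of variables, and this property characterizes the classes. ALQ converges globally, at a linear rate $1-\Omega(1/s^2)$ whose constant does not depend on the density. The order $s^2$ is optimal. For a mixture of just two truncated normals, in contrast, ALQ can miss the optimal variance by a factor $\Omega(s^2)$.

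## 1 Introduction

Workers in data-parallel SGD save bandwidth by rounding each normalized gradient coordinate, randomly and without bias, to one of a few levels. Rounding adds variance, and the amount depends on where the levels are. Faghri et al. [1] observed that the gradient distribution drifts during training. Their method, ALQ, periodically refits a parametric density and then moves each level to the best position between its neighbours.

The guarantees for this inner loop are weak. The objective is nonconvex in general [1, Theorem 1], only local convergence is claimed, and the speed is assessed empirically. Standard rates would involve condition numbers of the density. These can be enormous here, since normalized coordinates concentrate near zero and may span many orders of magnitude.

In this paper, we ask whether *the shape of the density can slow ALQ down at all*. For the usual one-component models it cannot: up to an absolute constant, the uniform density has the worst linear rate.

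### 1.1 Summary of contributions

- We show that the variance is convex in the quantiles $F(\ell_j)$ for log-concave densities. It is convex in the partial second moments $\int_0^{\ell_j}r^2\,dF$ for densities that are log-concave on a logarithmic axis. Both statements have converses (Theorem 1).
- We prove that on both classes ALQ reaches the optimal levels to accuracy $\epsilon$ in $O(D+s^2\log(s/\epsilon))$ sweeps, where $D$ is the initial error. The constant is absolute, the update order is arbitrary, and updates may be inexact (Theorem 2). The factor $s^2$ is necessary (Theorem 3).
- We show that these guarantees fail for mixtures of truncated normals, the model used by the norm-weighted variant of ALQ (Proposition 1).

### 1.2 Related work

Unbiased rounding is known in numerical probability as dual quantization [2]. Jourdain and Pagès [3] is the closest work. They proved that a log-concave density has a unique critical grid, using diagonal dominance of the Hessian at critical points. They also gave a Lloyd-like iteration that converges exponentially under a strong unimodality assumption. For log-concave densities, the inequality $K\ge0$ in our Lemma 1 is their row-sum inequality. We obtain convexity on the whole domain, cover heavy tails, and bound the rate in terms of $s$ alone.

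For nearest-neighbour rounding, Trushkin [4] and Kieffer [5] proved uniqueness and exponential convergence of Lloyd's method under log-concavity assumptions. Du, Emelianenko and Ju [6] obtained rates $1-c/s^2$ for certain smooth log-concave densities, with $c$ depending on the density. We know of no earlier linear rate, for any of these iterations, that is uniform over log-concave densities.

Zhang et al. [7], Ben-Basat et al. [8], and White and Singal [9] compute optimal levels for a given finite vector by dynamic programming. Their methods need no shape assumption, but their cost grows with the length of the vector.

Fu et al. [10] model gradients by Weibull laws, and Chmiel et al. [11] find backpropagated gradients to be nearly log-normal. Both families lie in our second class, which is known as multiplicatively strongly unimodal [12].

Our proof uses two classical devices: comparing a monotone iteration with supersolutions, and measuring contraction by the expected lifetime of a Markov chain, as in stochastic shortest path problems [13]. The main new step is a bound on this lifetime that does not involve the density.

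## 2 Preliminaries: adaptive levels

Let $p$ be a density on $[0,1]$, positive on $(0,1)$, with CDF $F$. The feasible levels are $\mathcal L=\{0=\ell_0\le\ell_1\le\dots\le\ell_{s+1}=1\}$. The expected normalized variance is

$$\Psi(\ell)=\sum_{j=0}^sQ(\ell_j,\ell_{j+1}),\qquad Q(a,b)=\int_a^b(b-r)(r-a)p(r)\,dr .$$

We write

$$A(a,b)=\partial_bQ=\int_a^b(r-a)p(r)\,dr,\qquad B(a,b)=-\partial_aQ=\int_a^b(b-r)p(r)\,dr .$$

The ALQ update replaces $\ell_j$ by $\beta(\ell_{j-1},\ell_{j+1})$, the unique minimizer of $\Psi$ in that coordinate. Integrating the formula of [1, Theorem 1] by parts gives

$$\beta(a,c)=F^{-1}\Big(\int_0^1F\big((1-\theta)a+\theta c\big)\,d\theta\Big).\tag{1}$$

The map $\beta$ is continuous on $[0,1]^2$ and nondecreasing in each argument. If $a<c$, then $b=\beta(a,c)$ lies in $(a,c)$ and $A(a,b)=B(b,c)$. Every minimizer of $\Psi$ is a fixed point of the updates, and every fixed point in $\mathcal L$ is strictly increasing.

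A *sweep* updates each of $\ell_1,\dots,\ell_s$ at least once, in any order. An update may use any value that a neighbour has held since the sweep began. Simultaneous and left-to-right sweeps are special cases. We write $\ell(t)$ for the levels after $t$ sweeps.

## 3 Hidden convexity

One definition covers both classes of densities.

**Definition 1.** Let $v$ be an affine function, positive on $(0,1)$, with slope $n$ satisfying $|n|\le1$. Let $y$ be an antiderivative of $1/v$. We call $p$ *$v$-log-concave* if $y(R)$ has a log-concave density when $R\sim p$. We put

$$\operatorname{dist}(\ell,\ell')=\max_{1\le j\le s}|y(\ell_j)-y(\ell'_j)| .$$

For $v=1$ this is ordinary log-concavity, and dist measures absolute error. For $v(r)=r$ it says that $\log p(e^y)$ is concave, and dist measures relative error. All proofs are in the appendices.

**Theorem 1 (Hidden convexity).** *Let $u(r)=\int_0^rv^2p$. If $p$ is $v$-log-concave, then $Q(a,b)$ is a convex function of $(u(a),u(b))$ on $\{a\le b\}$. Hence $\Psi$ is a convex function of $(u(\ell_1),\dots,u(\ell_s))$.*

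*Conversely, if $p\in C^2(0,1)$ and $\Psi$ is convex in these variables for some $s\ge4$, then $p$ is $v$-log-concave.*

Exact minimization over one coordinate is unaffected by reparametrizing that coordinate. So ALQ, without modification, is coordinate descent on a convex function. Convexity of the individual terms also gives a computable certificate.

**Corollary 1 (Optimality certificate).** *Let $p$ be $v$-log-concave and let $\ell\in\mathcal L$ be strictly increasing. Put $\pi_0=1$ and $\pi_j=\pi_{j-1}A(\ell_{j-1},\ell_j)/B(\ell_j,\ell_{j+1})$ for $1\le j\le s$. Then*

$$\Psi(\ell)\le\frac{\max_j\pi_j}{\min_j\pi_j}\;\min_{\mathcal L}\Psi .$$

## 4 Theoretical guarantees

Convexity alone gives no uniform linear rate. Our main result does. Since updates are often computed by bisection, we say that an update has *error at most $\eta$* if its output $b\in[0,1]$ satisfies $|y(b)-y(\beta(a,c))|\le\eta$.

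**Theorem 2 (Distribution-free convergence).** *Let $p$ be $v$-log-concave and let $N=10^8s^2$. Then ALQ has exactly one fixed point $\ell^*\in\mathcal L$, and it minimizes $\Psi$. Suppose that $D=\operatorname{dist}(\ell(0),\ell^*)$ is finite and that every update has error at most $\eta\le1/2$. Then for all $t\ge2D$,*

$$\operatorname{dist}(\ell(t),\ell^*)\le N\Big(\eta+\exp\Big(-\frac{t-2D}{N+1}\Big)\Big).$$

*If $v^3p$ is monotone, the same holds with $N=(s+2)^2$.*

For $v=1$ we have $D\le1$. Thus $O(s^2\log(s/\epsilon))$ sweeps suffice for every log-concave density and every start. For $v(r)=r$, the number $D$ is the logarithm of the largest factor by which a level is initially wrong, and it enters only additively.

In both cases $\Psi(\ell)-\Psi(\ell^*)\le2\operatorname{dist}(\ell,\ell^*)$ on $\mathcal L$, because $|\partial_j\Psi|\le F(\ell_{j+1})-F(\ell_{j-1})$.

The theorem also gives a stopping rule. If no exact update would move a level of $\ell$ by more than $\eta\le 1/2$, then standing still is a run with error $\eta$. Hence $\operatorname{dist}(\ell,\ell^*)\le N\eta$.

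In the proof, the linearized updates form a random walk on the level indices that may be killed at each step. The walk drifts towards the mode of $v^3p$, and a general walk with inward drift can survive for a time exponential in $s$. We show that drift can build up only where the log-density bends, and that each bend causes a comparable amount of killing. The lifetime is therefore $O(s^2)$.

**Theorem 3 (Lower bound).** *Let $p$ be uniform and $s\ge3$. Start from the exponentially spaced levels $\ell_j(0)=2^{j-s-1}$, $1\le j\le s$. Under exact simultaneous or left-to-right sweeps,*

$$\max_j|\ell_j(t)-\ell_j^*|\ge\frac1{40}\cos^{2t}\frac{\pi}{s+1}.$$

This is the classical slow mode of Jacobi and Gauss–Seidel relaxation. The uniform density belongs to both classes, so the rate in Theorem 2 has the optimal order in both. In particular, for $\epsilon\le1/(100s)$ the worst case over log-concave densities is $\Theta(s^2\log(1/\epsilon))$ sweeps. The count $O(s\log(1/\epsilon))$ in [1, Appendix C.4] should therefore be read as the bisection cost of one sweep.

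## 5 Examples and limitations

Theorems 1 and 2 apply to the following densities, truncated to $[0,1]$, for all $a,b,\sigma>0$ and all $\mu$.

| Model | $p(r)$ up to a constant | $v$ |
|---|---|---|
| Normal (the variant ALQ-N of [1]) | $e^{-(r-\mu)^2/2\sigma^2}$ | $1$ |
| Weibull, gamma, generalized normal | $r^{a-1}e^{-(r/\sigma)^b}$ | $r$ |
| Log-normal | $r^{-1}e^{-(\log r-\mu)^2/2\sigma^2}$ | $r$ |
| Student, Cauchy, Lomax | $(1+(r/\sigma)^b)^{-a}$ | $r$ |

We have not optimized the constant $10^8$, and it is far too large to predict iteration counts in practice. The small constant $N=(s+2)^2$ applies, for example, to every truncated normal with $\mu=0$.

The norm-weighted variant in [1, Section 3.4] uses a mixture of truncated normals. No analogue of Theorem 2 holds for it.

**Proposition 1 (Mixtures).** *There is an absolute constant $c_0>0$ with the following property. For every $s\ge2$ there is a mixture of two truncated normals for which ALQ, with the start and sweeps of Theorem 3, satisfies $\Psi(\ell(t))\ge c_0s^2\min_{\mathcal L}\Psi$ for all $t$.*

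## 6 Conclusions

For the usual one-component gradient models, the nonconvexity of the ALQ objective comes only from its parametrization. ALQ finds the optimal levels, and its worst-case linear rate is determined by the number of levels. Mixtures can create real traps. The best constant in Theorem 2 remains open.

## A Proof of Theorem 1 (hidden convexity)

Define

$$\chi=-v\,(\log v^3p)'=-vp'/p-3n,$$

using right derivatives. The density of $y(R)$ at $y(r)$ is $v(r)p(r)$, so $v$-log-concavity means that $\chi$ is nondecreasing. In that case $p$ is locally Lipschitz on $(0,1)$. Also $vp$ is bounded and unimodal, hence absolutely continuous up to the endpoints.

Since $\chi p=-(vp)'-2np$, every Lipschitz $\varphi$ satisfies

$$\int_a^b\varphi\chi p=-\big[\varphi vp\big]_a^b+\int_a^b(\varphi'v-2n\varphi)\,p.\tag{2}$$

Write $\Delta=F(b)-F(a)$, $A=A(a,b)$ and $B=B(a,b)$. The choices $\varphi=r-a$ and $\varphi=b-r$ give

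$$\begin{aligned}\int_a^b(r-a)\chi p&=v(a)\Delta-nA-(b-a)v(b)p(b),\\ \int_a^b(b-r)\chi p&=(b-a)v(a)p(a)-v(b)\Delta-nB.\end{aligned}\tag{3}$$

Move $(u(a),u(b))$ at constant velocity within the region $0<a<b<1$. Then $\dot Q=A\dot b-B\dot a$ is locally Lipschitz in time. Since $v(a)^2p(a)\dot a$ is constant, $\ddot a=(\chi(a)+n)\dot a^2/v(a)$ almost everywhere, and likewise for $b$. Moreover,

$$\ddot Q=(b-a)\big(p(a)\dot a^2+p(b)\dot b^2\big)-2\Delta\dot a\dot b-B\ddot a+A\ddot b .$$

Put $\xi=\dot a/v(a)$ and $\zeta=\dot b/v(b)$. Substituting (3) yields

$$\ddot Q=v(a)v(b)\Delta\,(\xi-\zeta)^2+\xi^2v(a)\int_a^b(b-r)\big(\chi-\chi(a)\big)p+\zeta^2v(b)\int_a^b(r-a)\big(\chi(b)-\chi\big)p.\tag{4}$$

All three terms are nonnegative. This proves convexity in the interior, and continuity extends it to the boundary.

For the converse, note that (4) holds for every positive $C^2$ density. If $\chi$ is not nondecreasing, then $\chi'<0$ on some $[a,b]\subset(0,1)$. Choose strictly increasing levels with $(\ell_1,\ell_2,\ell_3,\ell_4)=(a-\epsilon,a,b,b+\epsilon)$. Move only $\ell_2$ and $\ell_3$, with $\xi=\zeta=1$. By (4), the interval $[a,b]$ contributes a fixed negative amount to $\ddot\Psi$, while the contributions of its two neighbours tend to $0$ with $\epsilon$. So $\Psi$ is not convex. ∎

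**Proof of Corollary 1.** The function $\ell'\mapsto\sum_j\pi_jQ(\ell'_j,\ell'_{j+1})$ is convex in the variables $u(\ell'_j)$. By the choice of $\pi$, its gradient vanishes at $\ell$, so $\ell$ minimizes it. Comparing with a minimizer of $\Psi$ gives $(\min_j\pi_j)\Psi(\ell)\le(\max_j\pi_j)\min\Psi$. ∎

## B Analysis of one update

In Appendices B–D, $p$ is $v$-log-concave. The reflection $r\mapsto1-r$ preserves this setting, with $v(1-r)$ in place of $v$ and $-\chi(1-r)$ in place of $\chi$ (up to the values at jumps). We write $x_\pm=\max\{\pm x,0\}$.

Fix $0\le a<c\le1$. Let $b=\beta(a,c)$ and $q=A(a,b)=B(b,c)$. Let $X^-$ have density $(r-a)p/q$ on $(a,b)$, and let $X^+$ have density $(c-r)p/q$ on $(b,c)$. Define

$$\Lambda=\frac{v(a)(F(b)-F(a))}q,\qquad M=\frac{v(c)(F(c)-F(b))}q,\qquad Z=\frac{(c-a)v(b)p(b)}q,$$

$$\gamma^-=\frac{v(a)+v(b)}{b-a},\qquad\gamma^+=\frac{v(b)+v(c)}{c-b},\qquad x=\chi(b),\qquad K=\mathbb E\chi(X^+)-\mathbb E\chi(X^-).$$

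Because $\chi$ is nondecreasing,

$$K=\mathbb E|\chi(X^-)-x|+\mathbb E|\chi(X^+)-x|.\tag{5}$$

**Lemma 1 (Linearization).**

*(i) $Z=\Lambda+M+K$ with $K\ge0$, and $dy(b)=\big(\Lambda\,dy(a)+M\,dy(c)\big)/Z$.*

*(ii) In the list $(\Lambda,\gamma^-,\gamma^+,M)$, any entry minus any later entry lies in $[-2x_--K,\ 2x_++K]$.*

*Proof.* Differentiating (1) gives

$$(c-a)p(b)\,db=(F(b)-F(a))\,da+(F(c)-F(b))\,dc,$$

which is the formula for $dy(b)$. Let $\theta=(b-a)/(c-a)$. By (3),

$$\mathbb E\chi(X^-)=\Lambda-n-\theta Z,\qquad\mathbb E\chi(X^+)=(1-\theta)Z-M-n.\tag{6}$$

Subtracting proves (i).

Let $\omega^-=(b-X^-)/(b-a)$ and $\omega^+=(X^+-b)/(c-b)$. Both lie in $[0,1]$. For $\varphi=(r-a)(b-r)/(b-a)$ we have $\varphi'v-2n\varphi=v(a)-\gamma^-(r-a)$. So (2) and its mirror image give

$$\Lambda-\gamma^-=\mathbb E[\omega^-\chi(X^-)],\qquad\gamma^+-M=\mathbb E[\omega^+\chi(X^+)].\tag{7}$$

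Combining (6) and (7),

$$\theta Z=\gamma^--n-\mathbb E[(1-\omega^-)\chi(X^-)],\qquad(1-\theta)Z=\gamma^++n+\mathbb E[(1-\omega^+)\chi(X^+)].$$

Both $\theta(\gamma^-+n)$ and $(1-\theta)(\gamma^+-n)$ equal $2v(b)/(c-a)$. Hence $(1-\theta)(\gamma^--n)-\theta(\gamma^++n)=\gamma^--\gamma^+$. Eliminating $Z$ now gives

$$\gamma^--\gamma^+=(1-\theta)\,\mathbb E[(1-\omega^-)\chi(X^-)]+\theta\,\mathbb E[(1-\omega^+)\chi(X^+)].\tag{8}$$

By (7) and (8), every difference in (ii) has the form $\mathbb E[g^-\chi(X^-)]+\mathbb E[g^+\chi(X^+)]$ with $0\le g^\pm\le1$. By (5), replacing $\chi$ by the constant $x$ changes this by at most $K$. ∎

The next lemma will show that adjacent updates see overlapping parts of the density.

**Lemma 2 (Overlap).** *Suppose $c<1$ and $z\in(b,c)$. Let $w(r)=\int_r^cv^{-2}\big/\int_b^cv^{-2}$. Then*

$$\Pr(X^+>z)\ge w(z)^2-\mathbb E[\chi(X^+)_+]/\gamma^+,$$

*and $M\le2\gamma^+/w(z)$ if $\chi(z)\ge0$.*

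*Likewise, suppose $a>0$ and $z\in(a,b)$. Let $\tilde w(r)=\int_a^rv^{-2}\big/\int_a^bv^{-2}$. Then*

$$\Pr(X^-<z)\ge\tilde w(z)^2-\mathbb E[\chi(X^-)_-]/\gamma^-,$$

*and $\Lambda\le2\gamma^-/\tilde w(z)$ if $\chi(z)\le0$.*

*Proof.* By reflection it suffices to prove the first half. Since $v$ is affine,

$$w=\frac{(c-r)v(b)}{(c-b)v(r)},\qquad1-w=\frac{(r-b)v(c)}{(c-b)v(r)} .$$

With $H=(c-b)^2/\big(2v(b)^2v(c)\big)$, we also have $Hv^3(w^2)'=-(c-r)$. Take

$$\varphi=Hv^2\big(\min\{w^2,w(z)^2\}-w^2w(z)^2\big).$$

It vanishes at $b$ and $c$, and

$$\varphi'v-2n\varphi=v^3(\varphi/v^2)'=(c-r)\big(w(z)^2-\mathbf 1_{r>z}\big).$$

By (2), $w(z)^2-\Pr(X^+>z)=q^{-1}\int_b^c\varphi\chi p$. The first claim follows from

$$0\le\varphi\le2Hv^2w^2(1-w)=\frac{c-r}{\dfrac{v(b)}{r-b}+\dfrac{v(c)}{c-r}}\le\frac{c-r}{\gamma^+}.$$

For the second claim let $W=w(X^+)$. We have

$$\frac{v(c)w(r)}{c-r}=\frac{v(b)v(c)}{(c-b)v(r)}\le\gamma^+ .$$

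Therefore $M=\mathbb E[v(c)/(c-X^+)]\le\gamma^+\mathbb E[1/W]$.

The density of $W$ is proportional to $wf(w)$, where $f$ is $v^3p$ written as a function of $w$. If $\chi\ge0$ on $(z,c)$, then $f$ is nondecreasing on $(0,w(z))$. Chebyshev's integral inequality gives

$$\mathbb E[1/W\mid W<w(z)]=\frac{\int_0^{w(z)}f\,dw}{\int_0^{w(z)}wf\,dw}\le\frac2{w(z)}.$$

On the complementary event, $1/W\le1/w(z)$. ∎

## C Lifetime of the linearized walk

Let $k\ge1$ and $\delta\in[0,1]$. Consider levels $0=\ell_0<\ell_1<\dots<\ell_{k+1}=1$ such that

$$y(\ell_j)=y(b_j)+\delta,\qquad\text{where } b_j=\beta(\ell_{j-1},\ell_{j+1}),\quad1\le j\le k.\tag{9}$$

A subscript $j$ denotes a quantity from Appendix B for $(a,c)=(\ell_{j-1},\ell_{j+1})$. Put $(\lambda_j,\mu_j,\kappa_j)=(\Lambda_j,M_j,K_j)/Z_j$. By Lemma 1, these three numbers are nonnegative and sum to $1$.

Consider the walk that moves from $j$ to $j-1$ with probability $\lambda_j$, moves to $j+1$ with probability $\mu_j$, and stops with probability $\kappa_j$. It also stops on reaching $0$ or $k+1$. Let $P$ be its transition matrix on $\{1,\dots,k\}$.

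All moves between adjacent sites of $\{1,\dots,k\}$ have positive probability. Also $\lambda_1+\mu_k>0$, since $v$ cannot vanish at both endpoints. Hence $G=\sum_{t\ge0}P^t=(I-P)^{-1}$ is finite.

**Lemma 3 (Lifetime bound).** *Every entry of $G\mathbf 1$ is at most $10^8k^2$. If $v^3p$ is monotone, every entry is at most $(k+2)^2$.*

*Proof.* **Step 1: an increase of $\chi$ forces killing.** Let $1\le j<k$. By (9),

$$b_j\le\ell_j<b_{j+1}\le\ell_{j+1}.$$

In particular $x_j\le x_{j+1}$. The ratio $(v(a)+v(b))/(b-a)$ equals both $2v(a)/(b-a)+n$ and $2v(b)/(b-a)-n$, so it cannot decrease when $[a,b]$ shrinks. Thus

$$\gamma^-_{j+1}\ge\gamma^+_j.\tag{10}$$

Let $z_j$ bisect $[\ell_j,b_{j+1}]$ for the measure $v^{-2}dr$. In Lemma 2 at site $j+1$, we then have $\tilde w(z_j)=1/2$.

The interval $[b_j,\ell_j]$ has $y$-length $\delta\le1$, and $[\ell_j,\ell_{j+1}]$ has $y$-length at least $\delta$. Also $v^{-2}dr=dy/v$ and $|d\log v/dy|=|n|\le1$. So the first interval has at most $e$ times the measure of the second. The interval $[z_j,\ell_{j+1}]$ has at least half the measure of the second. Hence at site $j$ we have $w(z_j)\ge1/(2+2e)\ge1/8$.

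By (5),

$$K_j\ge(\chi(z_j)-x_j)\Pr(X_j^+>z_j),\qquad K_{j+1}\ge(x_{j+1}-\chi(z_j))\Pr(X^-_{j+1}<z_j),$$

and $\mathbb E[\chi(X_j^+)_+]\le(x_j)_++K_j$. Lemma 2 therefore gives

$$(x_j)_++K_j\le\gamma_j^+/128\ \Longrightarrow\ \chi(z_j)-x_j\le128K_j,\tag{11}$$

$$\mathbb E[\chi(X^-_{j+1})_-]\le\gamma^-_{j+1}/128\ \Longrightarrow\ x_{j+1}-\chi(z_j)\le5K_{j+1}.\tag{12}$$

Since $X^-_{j+1}>b_j$, we have $\chi(X^-_{j+1})_-\le|x_j|$. Combining (10)–(12),

$$|x_j|+K_j\le\gamma_j^+/128\ \Longrightarrow\ x_{j+1}\le x_j+128K_j+5K_{j+1}.\tag{13}$$

**Step 2: the centre.** We choose an index $i$ such that $x_j\le0$ for $j<i$ and $x_j\ge0$ for $j>i$. If all $x_j\ge0$, take $i=0$. Otherwise, if all $x_j\le0$, take $i=k+1$. One of these two cases occurs when $v^3p$ is monotone, and in both we go directly to Step 5.

In the remaining case, $x_j\le0<x_{j+1}$ for some $j$. Take $i=j$ if $\chi(z_j)\ge0$, and $i=j+1$ otherwise. We claim that

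$$\kappa_i\le10^{-6}\ \Longrightarrow\ |x_i|\le128K_i.\tag{14}$$

Suppose $i=j$. Lemma 2 gives $M_i\le16\gamma_i^+$, and Lemma 1 gives $\Lambda_i\le M_i+K_i$. So $K_i\le10^{-6}(32\gamma_i^++2K_i)$, whence $K_i\le\gamma_i^+/128$. By (11), $|x_i|\le\chi(z_j)-x_i\le128K_i$.

Suppose $i=j+1$. The same lemmas give $\Lambda_i\le4\gamma_i^-$ and $M_i\le\Lambda_i+K_i$, whence $K_i\le\gamma_i^-/128$. Since $x_i>0$, (5) gives $\mathbb E[\chi(X_i^-)_-]\le K_i$. By (12), $x_i\le x_i-\chi(z_j)\le5K_i$. This proves (14).

**Step 3: little killing implies little drift.** Let $m\in\{i,\dots,k\}$ be the first index with $\kappa_i+\dots+\kappa_m>10^{-6}/k$. If there is none, let $m=k+1$. Put

$$S_j=Z_j+4|x_j|+3K_j,\qquad\tau_j=|x_j|/S_j .$$

Lemma 1 gives $|2\gamma_j^\pm-Z_j|\le4|x_j|+3K_j$. Together with (10), for $j<k$,

$$S_{j+1}\ge2\gamma^-_{j+1}\ge2\gamma_j^+\ge(1-8\tau_j-6\kappa_j)S_j.\tag{15}$$

We show by induction that $\tau_j\le10^{-3}/k$ for $i\le j<m$. For $j=i$, (14) gives $\tau_i\le128\kappa_i$, which suffices.

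Suppose the bound holds for $i\le j<J$, where $J<m$. For each such $j$, (15) gives $S_{j+1}\ge2\gamma_j^+\ge(1-0.01/k)S_j$. Consequently $|x_j|+K_j\le0.002S_j\le\gamma_j^+/128$. Since $x_{j+1}\ge0$, (13) gives

$$\tau_{j+1}\le\frac{\tau_j+128\kappa_j}{1-0.01/k}+5\kappa_{j+1}.$$

Iterating, and using $(1-0.01/k)^{-k}\le2$,

$$\tau_J\le2\Big(\tau_i+133\sum_{j=i}^J\kappa_j\Big)\le\frac{522\cdot10^{-6}}k .$$

This completes the induction.

For $i\le j<m$ we now have $Z_j\ge S_j/2$. Lemma 1 then gives $|\lambda_j-\mu_j|\le4\tau_j+\kappa_j\le0.005/k$. As $\lambda_j+\mu_j\ge1-10^{-6}$, we conclude that

$$\mu_j\ge1/3\quad\text{and}\quad\lambda_j/\mu_j\le1+0.015/k\qquad(i\le j<m).\tag{16}$$

**Step 4: the centre is visited $O(k)$ times.** Let $\rho$ be the probability that the walk started at $i$ never returns to $i$. We claim that $\rho\ge10^{-6}/(12k)$. If $m=i$, this follows from $\rho\ge\kappa_i$. So assume $m>i$.

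For $i\le j\le k+1$, let $h_j$ be the probability that the walk started at $j$ stops without visiting $i$. Then $h_i=0$ and $h_{k+1}=1$. A path from $j+1$ to $i$ must pass through $j$, so the differences $d_j=h_j-h_{j-1}$ are nonnegative. With $d=d_{i+1}$, we have $\rho\ge\kappa_i+d/3$.

Conditioning on the first step gives

$$\mu_jd_{j+1}=\lambda_jd_j-\kappa_j(1-h_j)\qquad(i<j\le k).\tag{17}$$

By (16), for $i<j<m$,

$$d_{j+1}\le(1+0.015/k)\,d_j-\kappa_j(1-h_j).\tag{18}$$

Hence $d_j\le2d$ for $i<j\le m$, and so $h_m\le2kd$.

If $d\ge1/(4k)$, the claim holds. Otherwise $h_m\le1/2$, so $m\le k$. Then (18) gives $d_m\le2d-\frac12\sum_{i<j<m}\kappa_j$, while (17) at $j=m$ gives $d_m\ge\kappa_m/2$. Thus $\sum_{i<j\le m}\kappa_j\le4d$, and

$$\rho\ge\frac{\kappa_i+4d}{12}\ge\frac1{12}\sum_{j=i}^m\kappa_j>\frac{10^{-6}}{12k}.$$

This proves the claim. The entry $G_{ji}$ is the expected number of visits to $i$ starting from $j$, so

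$$G_{ji}\le G_{ii}=1/\rho\le1.2\cdot10^7k.\tag{19}$$

**Step 5: a Lyapunov function.** For $0\le j\le k+1$ let

$$V_j=|j-i|\,(2k+2-|j-i|)+2k+1,$$

so that $2k+1\le V_j\le(k+2)^2$.

Let $1\le j\le k$ with $j\ne i$. The values $V_{j-1}$ and $V_{j+1}$ average to $V_j-1$. The one farther from $i$ exceeds the other by an amount in $[0,4k]$. By Lemma 1 and the sign of $x_j$, the probability of stepping away from $i$ exceeds that of stepping towards $i$ by at most $\kappa_j$. Therefore

$$(PV)_j\le(1-\kappa_j)(V_j-1)+2k\kappa_j\le V_j-1 .$$

If $i\in\{0,k+1\}$, this says $\mathbf 1\le(I-P)V$. Applying $G$ gives $G\mathbf 1\le V\le(k+2)^2$.

Otherwise we also have $(PV)_i\le4k+2=V_i-1+(2k+2)$. Thus $\mathbf 1\le(I-P)V+(2k+2)\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Applying $G$ and using (19),

$$(G\mathbf 1)_j\le(k+2)^2+2.4\cdot10^7k(k+1)\le10^8k^2.\qquad∎$$

## D Proof of Theorem 2 (distribution-free convergence)

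Let $\ell^*\in\mathcal L$ be any fixed point. One exists because $\Psi$ attains its minimum. Write $T_j(\ell)=y(\beta(\ell_{j-1},\ell_{j+1}))$. The value $y(1)$ may be $+\infty$.

Let $\ell\le\ell'$ be in $\mathcal L$, with all $y(\ell_j)$ and $y(\ell_j')$ finite for $1\le j\le s$. Integrating Lemma 1(i) along the segment between them in the coordinates $y$ gives

$$0\le T_j(\ell')-T_j(\ell)\le\operatorname{dist}(\ell,\ell').\tag{20}$$

**Barriers.** We construct $\ell^\delta\in\mathcal L$ for $\delta\in[0,1]$, with $\ell^0=\ell^*$, such that

$$y(\ell_j^\delta)=\min\{T_j(\ell^\delta)+\delta,\ y(1)\},\tag{21}$$

$$0\le y(\ell_j^\delta)-y(\ell_j^{\delta'})\le N(\delta-\delta')\qquad(\delta'\le\delta).\tag{22}$$

Start with $k=s$ and $\delta=0$, where $\ell^*$ solves (9). In the unknowns $y(\ell_1),\dots,y(\ell_k)$, the system (9) is $C^1$ with invertible Jacobian $I-P$. By the implicit function theorem, the solution continues as $\delta$ grows, as long as $0<\ell_1<\dots<\ell_k<1$. Its derivative in $\delta$ is $G\mathbf 1$, whose entries lie in $[0,N]$ by Lemma 3.

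At the end $\bar\delta>0$ of a maximal interval of continuation in $[0,1]$, the solution therefore has a finite limit, which still solves (9). Since $b_j\ge\ell_{j-1}$, the limit satisfies $y(\ell_j)\ge y(\ell_{j-1})+\bar\delta$. So the only possible obstruction is $\ell_k=1$.

In that case, freeze $\ell_k$ at $1$ and continue with $k-1$ free levels. Frozen levels keep satisfying (21), because $T_j(\ell^\delta)+\delta$ only increases. After at most $s$ such events we reach $\delta=1$.

For $\delta\ge1$, define $y(\ell_j^\delta)=\min\{T_j(\ell^1)+\delta,\ y(1)\}$. Then $\operatorname{dist}(\ell^\delta,\ell^1)\le\delta-1$. For every $\delta\ge0$, monotonicity of $T_j$ gives $y(\ell_j^\delta)\ge\min\{y(\ell_j^*)+\delta,\ y(1)\}$. In particular $\ell(0)\le\ell^{\max\{D,1\}}$.

**One sweep.** For $\delta\ge\eta$ define

$$\delta'=\begin{cases}\max\{\delta-\frac12,\,1\}&\text{if }\delta>1,\\[2pt](N\delta+\eta)/(N+1)&\text{if }\delta\le1.\end{cases}$$

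Then $\eta\le\delta'\le\delta$, and we claim that

$$\min\{T_j(\ell^\delta)+\eta,\ y(1)\}\le y(\ell_j^{\delta'}).\tag{23}$$

If $\delta>1$, then (20) gives $T_j(\ell^\delta)+\eta\le T_j(\ell^1)+\delta-\frac12$, which proves (23). If $\delta\le1$, then (20) and (22) give

$$T_j(\ell^\delta)+\eta\le T_j(\ell^{\delta'})+N(\delta-\delta')+\eta=T_j(\ell^{\delta'})+\delta',$$

and (23) follows from (21).

Suppose a sweep starts below $\ell^\delta$. By monotonicity of $\beta$ and (23), an update whose inputs are below $\ell^\delta$ has its output below $\ell^{\delta'}\le\ell^\delta$. By induction this applies to every update in the sweep. Every level is updated, so the sweep ends below $\ell^{\delta'}$.

**Conclusion.** The parameter $\delta$ equals $1$ after $\lceil2(D-1)_+\rceil\le2D$ sweeps. From then on, each sweep multiplies $\delta-\eta$ by $N/(N+1)$. By (22), for $t\ge 2D$,

$$y(\ell_j(t))-y(\ell_j^*)\le N\big(\eta+e^{-(t-2D)/(N+1)}\big).$$

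Reflection gives the matching lower bound.

Finally, start the exact iteration at any fixed point in $\mathcal L$. It is strictly increasing, so $D$ is finite, and the bound shows that it equals $\ell^*$. Hence the fixed point is unique, and it is the minimizer of $\Psi$. ∎

## E Proof of Theorem 3 (lower bound)

Here $\beta(a,c)=(a+c)/2$ and $\ell_j^*=j/(s+1)$. The errors $g_j(t)=\ell_j^*-\ell_j(t)$ are updated by averaging, with $g_0=g_{s+1}=0$. This recursion preserves order. Let $\vartheta=\pi/(s+1)$.

Since $2^j/j$ is nondecreasing on the positive integers, $2^{j-s-1}\le j/(2s)$ for $1\le j\le s$. For $s\ge3$ it follows that

$$g_j(0)\ge\frac j{3(s+1)}\ge\frac1{10}\sin(j\vartheta).$$

The sequence $\cos^t\vartheta\,\sin(j\vartheta)$ solves the simultaneous recursion. The sequence $\cos^{j+2t}\vartheta\,\sin(j\vartheta)$ solves the left-to-right recursion. In either case,

$$g_j(t)\ge\frac1{10}\cos^{j+2t}\vartheta\,\sin(j\vartheta).$$

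At $j=\lfloor(s+1)/2\rfloor$ we have $\sin(j\vartheta)\ge0.9$ and $\cos^j\vartheta\ge1-j\vartheta^2/2\ge1/3$, which gives the bound. ∎

## F Proof of Proposition 1 (mixtures)

Let $F_1$ and $F_2$ be $\mathcal N(0,1)$ and $\mathcal N(\frac12,\sigma^2)$ truncated to $[0,1]$. Let $F=\alpha F_1+(1-\alpha)F_2$ with $\alpha=1/(2s)$. Define levels $\bar\ell_j=j/(2s)$ for $j<s$ and $\bar\ell_s=\frac12+\rho$, where $0<\rho\le\frac14$.

We first choose $\rho$ and $\sigma$ so that

$$A(\bar\ell_{j-1},\bar\ell_j)-B(\bar\ell_j,\bar\ell_{j+1})>0\qquad(1\le j\le s).\tag{24}$$

Consider the limit $\sigma\to0$, in which $F_2$ becomes an atom at $\frac12$.

- Let $j<s$. At $\rho=0$ the two adjacent intervals have equal length. As $F_1$ has a strictly decreasing density, its contribution to (24) is positive at $\rho=0$, and it is continuous in $\rho$. The atom subtracts at most $\rho$.
- Let $j=s$. The atom contributes $(1-\alpha)/(2s)\ge3/(8s)$, while $F_1$ subtracts at most $\alpha/2=1/(4s)$.

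So (24) holds in the limit for some small $\rho>0$. Since $\frac12$ is not one of the levels $\bar\ell_j$, it also holds for all sufficiently small $\sigma$.

The left side of (24) equals

$$(\bar\ell_{j+1}-\bar\ell_{j-1})\big(F(\bar\ell_j)-F(\beta(\bar\ell_{j-1},\bar\ell_{j+1}))\big).$$

Hence $\beta(\bar\ell_{j-1},\bar\ell_{j+1})<\bar\ell_j$ for every $j$. Appendix E shows that $\ell(0)\le\bar\ell$, so monotonicity gives $\ell(t)\le\bar\ell$ for all $t$. In particular $\ell_s(t)\le\frac34$, and

$$\Psi(\ell(t))\ge c_0\alpha,\qquad\text{where } c_0=\int_{3/4}^1(1-r)(r-\tfrac34)\,dF_1(r).$$

On the other hand, there are levels in $\mathcal L$ that include $\frac12$ and have all gaps at most $1/s$. Their variance under $F_1$ is at most $1/(4s^2)$, and their variance under $F_2$ tends to $0$ with $\sigma$. Thus $\min_{\mathcal L}\Psi\le\alpha/s^2$ for small $\sigma$. ∎
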